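# Relative Error Bounds for Spectral Dependency Parsing: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral methods estimate the probability of a parsed sentence from unigram, bigram and trigram counts. The main theorem of Dhillon et al. (2012) gives a sample size at which this estimate has small relative error. We show that the theorem is false as published, already for two hidden states, and that no other estimator attains the stated bound. We then prove a corrected theorem for the same algorithm. It has the same form, $N\ge C_m k^2\epsilon^{-2}\log(k/\delta)$, with a different $C_m$ and one added condition on the dictionary. The proof is self-contained and uses only Hoeffding's inequality, an inequality for products, and induction on the tree.

## 1 Introduction

Latent variable models can often be learned without searching over their parameters. For hidden Markov models (HMMs), Hsu et al. (2012) expressed the probability of a sequence through low order moments and bounded the $\ell_1$ error of the resulting estimate. Parsing calls for more, since the probabilities to be compared are tiny and only their *relative* errors are informative.

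Foster et al. (2012) stated a relative error bound for HMMs, and Dhillon et al. (2012, Theorem 3.1) extended it to dependency trees. Both arguments expand the estimate as a sum of products, bound the relative error of each product, and transfer that bound to the sum. The last step is invalid when the products have different signs. It controls the error relative to the sum of their absolute values, which can be far larger than the probability.

In this paper we first show that this gap cannot be closed. **We therefore do not prove the theorem with its published constant: that statement is false** (Proposition 3.1). We prove a corrected version instead (Theorem 3.2). The idea is to write the estimator in the coordinates of the hidden states. There it is ordinary belief propagation with some nearly identity matrices inserted. The exact computation involves only nonnegative numbers, so nothing cancels. Only matrices near the identity are inverted, so a geometric series replaces matrix perturbation theory.

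The ingredients have precedents. Measuring errors in hidden coordinates and accumulating them by induction is the method of Hsu et al. (2012, Lemma 11), who also use a positivity condition for their bound on conditional probabilities. Entrywise concentration followed by a count of factors is the plan of Foster et al. (2012). Ihler et al. (2005) study multiplicative errors in belief propagation messages. We combine these ideas into a bound for each individual sentence.

Other finite sample analyses cover latent trees (Parikh et al., 2011), latent junction trees (Parikh et al., 2012) and latent variable PCFGs (Cohen et al., 2014). More recently, Ma and Rodu (2023) proved a central limit theorem for the HMM estimator. To our knowledge, the counterexamples and the corrected bound below have not appeared before.

Section 2 recalls the model and the algorithm. Section 3 states the results, and Sections 4 and 5 discuss them. Complete proofs are in the appendix.

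## 2 Spectral algorithm for learning dependency trees

The model and estimator in this section are those of Dhillon et al. (2012).

### 2.1 Notation

A *parsed sentence* $x$ consists of words $x_1,\dots,x_m\in\{1,\dots,n\}$ on the nodes of a given tree with root $1$. Each other node $i$ has a direction $d(i)\in\{L,R\}$. We write $ch(i)$ for the children of $i$, taken in any fixed order, and set $B_i=|ch(i)|$ and $B=\max_i B_i$.

Each node carries one of $k\ge2$ hidden states. The parameters are:

- the distribution $\pi$ of the root state, with $\Pi=\operatorname{diag}(\pi)$;
- column stochastic $k\times k$ matrices $T_L,T_R$, giving the state of a child from that of its parent;
- a column stochastic $n\times k$ emission matrix $O$.

The moment formulas of Dhillon et al. use the same marginal $\pi$ for parents and children. We make this explicit: $T_L\pi=T_R\pi=\pi$.

Let $e_1,e_2,\dots$ be the standard basis vectors and let $o_i=e_{x_i}^\top O$. Put $S_i=T_{d(i)}$ for $i\ne1$ and $S_1=\pi$. Belief propagation computes the row vectors

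$$\alpha_i=\Phi_i(\alpha):=\mathbf 1^\top\Big[\prod_{j\in ch(i)}\operatorname{diag}(\alpha_j)\Big]\operatorname{diag}(o_i)\,S_i. \tag{1}$$

For $i\neq1$, the entry $\alpha_i(h)$ is the probability of the words in the subtree of $i$, given that the parent of $i$ has state $h$. At the root, $\alpha_1$ is the scalar $p(x)$.

### 2.2 Fully observable representation

Fix an $n\times k$ dictionary $U$ with $|U_{ij}|\le1$ and $G=U^\top O$ invertible. A *triple* $(x_L,x_P,x_R)$ is drawn from the model on a parent with one left and one right child. For $a\in\{L,P,R\}$ let $y_a=U^\top e_{x_a}$. Define

$$\mu=\mathbb E\,\frac{y_L+y_P+y_R}{3},\qquad M_{ab}=\mathbb E\,y_ay_b^\top\quad(a\ne b),\qquad K(y)=\mathbb E\,(y^\top y_P)\,y_Ly_R^\top,$$

and write $\Sigma_L=M_{PL}$, $\Sigma_R=M_{PR}$, $\Omega_L=M_{LR}$, $\Omega_R=M_{RL}$. Let $\sigma_k$ be the least singular value among these four matrices. We assume $\sigma_k>0$, as otherwise the bounds below are infinite.

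Hats on these moments denote averages over $N$ independent triples. Set

$$\hat c_\infty^\top=\hat\mu^\top\hat\Sigma_R^{-1},\qquad \hat E_L=\hat\Omega_L\hat\Sigma_R^{-1},\qquad \hat E_R=\hat\Omega_R\hat\Sigma_L^{-1},\qquad \hat D(y)=\hat E_L^{-1}\hat K(y)\hat\Sigma_R^{-1}.$$

With $z_i=(U^\top U)^{-1}U^\top e_{x_i}$, the algorithm computes

$$r_i^\top=\hat c_\infty^\top\Big[\prod_{j\in ch(i)}\hat D\big(\hat E_{d(j)}^\top r_j\big)\Big]\hat D(z_i),\qquad \hat p(x)=r_1^\top\hat\mu. \tag{2}$$

## 3 Sample complexity

### 3.1 The published bound

Dhillon et al. spell out their constant for the case $T_L=T_R$. Let $\Lambda$ be the least absolute value of an entry of $\mu,\Sigma,\Omega,\Sigma^{-1},\Omega^{-1}$ or $K$. Let $s_0=12m+2\ell$, where the tree has $\ell$ levels. Their claim is that

$$N\ \ge\ \frac{128\,k^2}{\Lambda^2\sigma_k^4\,\big((1+\epsilon)^{1/s_0}-1\big)^2}\log\frac{2k}{\delta} \tag{3}$$

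guarantees $1-\epsilon\le|\hat p/p|\le1+\epsilon$ with probability at least $1-\delta$. This corresponds to $C_m\approx128s_0^2/(\Lambda^2\sigma_k^4)$.

For $0<\tau\le1/4$, let $\mathcal M_\tau$ be the model with $k=n=2$, $O=I$, uniform $\pi$, and

$$T_L=T_R=T=\begin{pmatrix}1-\tau&\tau\\ \tau&1-\tau\end{pmatrix},\qquad U=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$

**Proposition 3.1.** *Every $\mathcal M_\tau$ has $\Lambda\ge1/8$ and $\sigma_k\ge1/32$. So for $\epsilon=1/3$ the right side of (3) is $O(m^2\log(4/\delta))$, uniformly in $\tau$. However:*

*(a) There is a model with the same moments as $\mathcal M_{1/4}$, with $|U_{ij}|\le 1$ and $U^\top O$ invertible, in which a one-word sentence has $\hat p/p\to9/17$ almost surely.*

*(b) Consider the sentence with word 1 at the root and word 2 at its only child. For every $N$ and every estimator $\tilde p$ based on $N$ triples, there is $\tau\in\{\frac1{12N},\frac1{4N}\}$ such that, under $\mathcal M_\tau$, $|\tilde p/p|\notin[2/3,4/3]$ with probability at least $1/3$.*

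*(c) In $\mathcal M_{1/4}$, consider the sentence with word 1 at the root and word 2 at each of $B$ right children, all leaves. If $N\to\infty$ with $N\le(3/2)^B$, then $|\hat p/p|\to\infty$ in probability.*

Each part refutes the published theorem. Drawing the test sentence at random does not save it. In (b) the overall failure probability is then at least $1/(72N)$, which exceeds $\delta$ when $N=O(\log(4/\delta))$ and $\delta$ is small.

### 3.2 The corrected bound

Part (a) shows that a further condition on $U$ is needed. We use $\operatorname{range}(O)\subseteq\operatorname{range}(U)$, which Foster et al. (2012) assume for HMMs. Part (b) shows that the bound must account for rare transitions, and part (c) that it can grow exponentially with the number of children. One quantity covers both effects.

Let $\tau$ be the least entry of $T_L$ and $T_R$. The *margin* of a parsed sentence with $p(x)>0$ is

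$$\lambda(x)=\max\Big\{\tau^{B+1},\ \frac{p(x)}{\prod_i\max_h O_{x_i,h}}\Big\}\in(0,1].$$

The first term does not depend on the words or on the length of the sentence. The second keeps the margin positive when some transitions are impossible.

**Theorem 3.2.** *In the setting of Section 2, assume $\operatorname{range}(O)\subseteq\operatorname{range}(U)$. Fix $m\ge1$, $\epsilon,\delta\in(0,1)$ and $\lambda\in(0,1]$. Put $s=8m$ and*

$$C_m=\frac{128\,s^2}{\Lambda_*^2\,\sigma_k^4},\qquad \Lambda_*=\begin{cases}\lambda/k^2&\text{if }T_L=T_R,\\ \lambda\sigma_k/k^2&\text{otherwise.}\end{cases}$$

*If*

$$N\ \ge\ C_m\,\frac{k^2}{\epsilon^2}\log\frac k\delta, \tag{4}$$

*then with probability at least $1-\delta$ the estimator (2) is defined and*

$$1-\epsilon\ \le\ \frac{\hat p(x)}{p(x)}\ \le\ 1+\epsilon$$

*simultaneously for all parsed sentences with at most $m$ words and margin at least $\lambda$.*

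Any sentence of positive probability is covered by taking $\lambda=\lambda(x)$. If $\tau>0$, the choice $\lambda=\tau^{B+1}$ covers all such sentences, on all trees with at most $B$ children per node. The sample size is then quadratic in $m$ and has no explicit dependence on the vocabulary size or on word frequencies.

The theorem is proved in Section 6.1 and the proposition in Section 6.2.

## 4 Discussion and Future Work

Theorem 3.2 does not involve $\Lambda$, so it applies even when an observable moment has a zero entry. It also shows that $\hat p$ is positive, which is needed to use $\log\hat p$ as a re-ranking feature.

On the other hand, $\Lambda_*$ contains powers of $k$ and $\sigma_k$. Written out, (4) has order

$$\frac{m^2k^6}{\epsilon^2\lambda^2\sigma_k^4}\log\frac k\delta$$

when $T_L=T_R$, with $\sigma_k^6$ in place of $\sigma_k^4$ otherwise. Proposition 3.1 shows that the range condition cannot simply be dropped and that some dependence on the margin is necessary. We do not claim that the exponents of $k$, $\sigma_k$ and $\lambda$ are optimal. Part (c) concerns this particular algorithm, and another estimator might do better at nodes with many children.

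## 5 Conclusion

The published relative error bound for spectral dependency parsing does not hold. A bound of the same form does hold once the dictionary spans the emission distributions and the constant accounts for the margin. It follows from reading the algorithm as a perturbation of belief propagation.

## 6 Appendix

**Definition 1.** For a matrix of any shape, let $\|X\|=\max_l\sum_h|X_{hl}|$.

This norm is submultiplicative. It is the maximum norm on row vectors, and it equals $1$ on $T_L$, $T_R$ and $\pi$. Absolute values and inequalities between vectors are entrywise.

We use three standard facts.

- **Hoeffding's inequality** (Hoeffding, 1963). An average of $N$ independent variables in $[-c,c]$ differs from its mean by more than $ct$ with probability at most $2e^{-Nt^2/2}$.

- **Products** (see Higham, 2002, Chapter 3). If $\|X_l\|\le b_l$ and $\|\hat X_l-X_l\|\le\kappa_lb_l$, then
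$$\Big\|\prod_l\hat X_l-\prod_lX_l\Big\|\le\Big(\prod_l(1+\kappa_l)-1\Big)\prod_lb_l. \tag{5}$$
To see this, expand $\prod_l(X_l+(\hat X_l-X_l))$ and bound each term other than $\prod_lX_l$.

- **The binomial theorem** gives, for integers $q\ge1$, $\eta\ge0$ and $0<\gamma\le1$,
$$\big((1+\eta)^q-1\big)/\gamma\le(1+\eta/\gamma)^q-1. \tag{6}$$

### 6.1 Proof of Theorem 3.2

**Step 1: change coordinates.** Let $A_P=G$, $A_L=GT_L$ and $A_R=GT_R$. Given the parent's state $h$, the vectors $y_a$ are independent with means $A_ae_h$. Hence

$$M_{ab}=A_a\Pi A_b^\top,\qquad \mu=A_a\pi.$$

Since $\sigma_k>0$, the matrices $A_a$ and $\Pi$ are invertible.

**Definition 2.** Let $f_a=A_a^{-1}y_a$, and let $\hat{\mathbb E}$ be the sample average. For $a\ne b$ and row vectors $v$, put

$$Q_{ab}=\hat{\mathbb E}\,f_af_b^\top\Pi^{-1},\qquad J(v)=\hat{\mathbb E}\,(vf_P)\,f_Lf_R^\top\Pi^{-1},\qquad \hat\pi=G^{-1}\hat\mu,\qquad u=(\Pi^{-1}A_R^{-1}\hat\mu)^\top.$$

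Given $h$, the $f_a$ are independent with mean $e_h$. So these four statistics have expectations $I$, $\operatorname{diag}(v)$, $\pi$ and $\mathbf 1^\top$.

Substitute $\hat M_{ab}=A_aQ_{ab}\Pi A_b^\top$ and $\hat K(y)=A_LJ(y^\top G)\Pi A_R^\top$ into the definitions of Section 2.2. Provided the inverses exist, which Step 2 ensures, we get

$$\begin{aligned}
\hat c_\infty^\top&=u\,Q_{PR}^{-1}G^{-1}, &\hat D(y)&=G\,Q_{PR}\,Q_{LR}^{-1}J(y^\top G)\,Q_{PR}^{-1}G^{-1},\\
\hat E_L&=G\,T_LQ_{LR}Q_{PR}^{-1}\,G^{-1},\quad &\hat E_R&=G\,T_RQ_{RL}Q_{PL}^{-1}\,G^{-1}.
\end{aligned} \tag{7}$$

The range condition gives $z_i^\top G=e_{x_i}^\top U(U^\top U)^{-1}U^\top O=o_i$.

Put $\hat\alpha_i=r_i^\top\hat E_{d(i)}G$ for $i\neq1$, and $\hat\alpha_1=\hat p$. The product in (2) telescopes to

$$\hat\alpha_i=\hat\Phi_i(\hat\alpha):=u\Big[\prod_{j\in ch(i)}Q_{LR}^{-1}J(\hat\alpha_j)\Big]Q_{LR}^{-1}J(o_i)\,Q_{PR}^{-1}\,\hat S_i. \tag{8}$$

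Here $\hat S_i$ is $T_LQ_{LR}Q_{PR}^{-1}$ at a left child, $T_RQ_{RL}Q_{PL}^{-1}$ at a right child, and $\hat\pi$ at the root. Replacing each statistic by its expectation turns (8) into (1).

**Step 2: bound the error in each factor.** Let $\rho=k/\sigma_k$, and let $y$ range over $[-1,1]^k$. For $b\neq a$ we have $\Pi^{-1}A_a^{-1}=A_b^\top M_{ab}^{-1}$. The vector $y$ and the columns of $A_b$ have Euclidean length at most $\sqrt k$. Therefore

$$|(\Pi^{-1}A_a^{-1}y)_h|\le\rho.$$

Set $w_a(h)=\max_y|(A_a^{-1}y)_h|$. Then $w_a(h)\le\pi_h\rho$, so $\sum_hw_a(h)\le W$ with $W=\rho$.

If $T_L=T_R$, we may instead take $W=\sqrt{k\rho}$. In that case $\sum_h(A_L^{-1}y)_h^2/\pi_h=y^\top\Omega_L^{-1}y\le\rho$. So $w_L(h)=w_R(h)\le\sqrt{\pi_h\rho}$, and these sum to at most $\sqrt{k\rho}$. Also $G^{-1}=T_LA_L^{-1}$ gives $w_P\le T_Lw_L$, and $T_L$ preserves sums.

In both cases $W^2\rho=k\lambda/(\Lambda_*\sigma_k^2)$. Moreover $\rho\ge1$ because $\mathbb Eu=\mathbf 1^\top$, and hence $W\ge1$.

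Each entry of our statistics is an average of $N$ independent bounded variables:

| Entry | $u_l$ | $\hat\pi_h$ | $(Q_{ab})_{hl}$ | $J(e_g^\top)_{hl}$ |
|---|---|---|---|---|
| Bound | $\rho$ | $w_P(h)$ | $w_a(h)\rho$ | $w_P(g)w_L(h)\rho$ |

Four matrices $Q_{ab}$ occur, so there are $2k+4k^2+k^3\le\frac72k^3$ entries. Let $t^2=12\log(k/\delta)/N$. By Hoeffding's inequality, every entry is within $t$ times its bound of its expectation, except with probability at most $7k^3(\delta/k)^6\le\delta$. We work on this event from now on. It does not depend on the sentence.

Put $\eta=2W^2\rho t$. By (4),

$$\eta\le\sqrt{3/8}\;\epsilon\lambda/s\le(\log2)\,\epsilon\lambda/s<1. \tag{9}$$

Summing the entrywise errors over $g$ and $h$ gives

$$\|u-\mathbf 1^\top\|,\ \|\hat\pi-\pi\|,\ \|Q_{ab}-I\|\le\eta/2,\qquad\|J(v)-\operatorname{diag}(v)\|\le(\eta/2)\|v\|.$$

By the geometric series, each of the four $Q_{ab}$ is invertible and $\|Q_{ab}^{-1}-I\|\le\eta$.

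At most $q_i=2B_i+6$ factors of (8) are estimated. Thus (5) gives, for arbitrary row vectors $v_j$,

$$\|\hat\Phi_i(v)-\Phi_i(v)\|\le\big((1+\eta)^{q_i}-1\big)\,\|o_i\|\prod_{j\in ch(i)}\|v_j\|. \tag{10}$$

**Step 3: pass the errors up the tree.** Let $s_i$ be the sum of the $q_j$ over the subtree of $i$. Then $s_1\le2(m-1)+6m\le s$.

*Claim.* Suppose that $0<\gamma\le1$ and that nonnegative row vectors $\beta_i$ (a scalar at the root) satisfy

$$\beta_i\ge\Phi_i(\beta),\qquad\min_h\beta_i(h)\ge\gamma\,\|o_i\|\prod_{j\in ch(i)}\|\beta_j\|. \tag{11}$$

Then, with $\theta=1+\eta/\gamma$,

$$\alpha_i\le\beta_i\qquad\text{and}\qquad|\hat\alpha_i-\alpha_i|\le(\theta^{s_i}-1)\beta_i.$$

*Proof.* Assume this for the children of $i$, which is vacuous at a leaf, and let $\Theta=\prod_{j\in ch(i)}\theta^{s_j}$. Each entry of $\Phi_i(v)$ is a nonnegative combination of the products $\prod_jv_j(h)$. Hence $\alpha_i\le\Phi_i(\beta)\le\beta_i$. Applying (5) to each of these scalar products gives

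$$|\Phi_i(\hat\alpha)-\Phi_i(\alpha)|\le(\Theta-1)\Phi_i(\beta)\le(\Theta-1)\beta_i.$$

Next, $\|\hat\alpha_j\|\le\theta^{s_j}\|\beta_j\|$. So (10), (11) and (6) give

$$|\hat\Phi_i(\hat\alpha)-\Phi_i(\hat\alpha)|\le\big((1+\eta)^{q_i}-1\big)\,\Theta\,\beta_i/\gamma\le(\theta^{q_i}-1)\,\Theta\,\beta_i.$$

The two bounds add up to $(\theta^{q_i}\Theta-1)\beta_i=(\theta^{s_i}-1)\beta_i$. $\square$

It remains to choose $\beta$ for each of the two terms in the margin.

*Suppose $\lambda\le\tau^{B+1}$.* Take $\beta=\alpha$ and $\gamma=\lambda$. The entries of each $S_j$ lie in $[\tau,1]$; at the root this follows from $\pi=T_L\pi$. Since $\alpha_j$ is a nonnegative combination of the rows of $S_j$, we have $\min_h\alpha_j(h)\ge\tau\|\alpha_j\|$. Keeping only the state that maximizes $o_i$ in (1) now gives

$$\min_h\alpha_i(h)\ge\tau\,\|o_i\|\prod_{j\in ch(i)}\big(\tau\|\alpha_j\|\big).$$

So (11) holds, and the claim at the root reads

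$$|\hat p-p|\le\big((1+\eta/\lambda)^s-1\big)\,p. \tag{12}$$

*Suppose instead $\lambda\le p/\prod_i\|o_i\|$.* Let every entry of $\beta_i$ be the product of the $\|o_j\|$ over the subtree of $i$. The columns of $S_i$ sum to one, so (11) holds with $\gamma=1$. Since $\beta_1\le p/\lambda$, the claim and (6) again give (12).

Finally, (9) gives $(1+\eta/\lambda)^s\le2^\epsilon\le1+\epsilon$. Hence $|\hat p-p|\le\epsilon p$. $\blacksquare$

### 6.2 Proof of Proposition 3.1

The entries of $U$ lie in $[1/2,1]$, so those of $\mu,\Sigma,\Omega$ and $K$ lie in $[1/8,1]$. The matrices $U$ and $T$ are symmetric, with common eigenvectors $(1,\pm1)^\top$. From $\Sigma=\frac12UTU$ and $\Omega=\frac12UT^2U$ we get $\sigma_k=(1-2\tau)^2/8\ge1/32$.

Both determinants have absolute value at most one. By the formula for a $2\times2$ inverse, the entries of $\Sigma^{-1}$ and $\Omega^{-1}$ have absolute value at least $1/8$. Thus $\Lambda\ge1/8$. The estimate of (3) follows from $s_0\le14m$ and $(1+\epsilon)^{1/s_0}-1\ge\log(1+\epsilon)/s_0$.

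**(a)** Add to $\mathcal M_{1/4}$ a third word that is never emitted, with row $(1,1)$ in $U$. This changes neither $G$ nor the moments. The sentence consisting of word 1 has $p=1/2$.

The identities (7) do not use the range condition. With the law of large numbers they give

$$\hat p\to z_1^\top G\pi=e_1^\top U(U^\top U)^{-1}U^\top O\pi.$$

This is the first coordinate of the projection of $(\frac12,\frac12,0)$ onto $\operatorname{range}(U)$, the plane with normal $(2,2,-3)$. It equals $\frac12-\frac4{17}=\frac9{34}$.

**(b)** Let $\tau=1/(12N)$. The sentence has probability $\tau/2$ under $\mathcal M_\tau$ and $3\tau/2$ under $\mathcal M_{3\tau}$. Success requires $|\tilde p|\in[\tau/3,2\tau/3]$ in the first model and $|\tilde p|\in[\tau,2\tau]$ in the second. These intervals are disjoint.

We apply Le Cam's two-point argument. Couple the two samples so that the parents agree and each of the $2N$ children differs with probability $2\tau$. The samples then coincide with probability at least $1-4N\tau=2/3$. When they coincide, the estimator fails in at least one model. So one of the two failure probabilities is at least $1/3$.

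**(c)** Here $p=\frac124^{-B}$. Since $f_P=e_{x_P}$, we have $J(\mathbf 1^\top)=Q_{LR}$. With $X=Q_{LR}^{-1}J(e_1^\top)$, it follows that

$$Q_{LR}^{-1}J(v)=v_1X+v_2(I-X).$$

All the leaves send the same estimated message $v$, so (8) becomes

$$\hat p=u\,\big(v_1X+v_2(I-X)\big)^B\,X\,Q_{PR}^{-1}\hat\pi.$$

None of $u,v,X,Q_{PR},\hat\pi$ depends on $B$. As $N\to\infty$, they converge in probability to $\mathbf 1^\top$, $(\frac14,\frac34)$, $\operatorname{diag}(1,0)$, $I$ and $\pi$. So with probability tending to one, $X$ has distinct real eigenvalues, with $\xi_1\to1$ and $\xi_2\to0$. Its spectral projections tend to $e_1e_1^\top$ and $e_2e_2^\top$. Therefore

$$\hat p=\omega_1\xi_1\nu_1^B+\omega_2\xi_2\nu_2^B,\qquad\text{where }\ \omega_1,\omega_2\to\tfrac12,\quad\nu_1\to\tfrac14,\quad\nu_2\to\tfrac34.$$

We show that $\xi_2$ is not too small. Let $Z$ be the $2\times2$ table of counts of $(x_L,x_R)$, and let $Z_1$ count only the triples with $x_P=1$. By Definition 2,

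$$\xi_1\xi_2=\det X=\det Z_1/\det Z.$$

The mean of $Z_1/N$ is $\frac12(\frac34,\frac14)^\top(\frac34,\frac14)$, which is singular and has no zero cofactor. By the delta method, $\sqrt N\det(Z_1/N)$ has a centered normal limit. Its variance is that of the variable equal to the $(x_L,x_R)$ cofactor when $x_P=1$ and to zero otherwise. This variable is not constant, so the variance is positive.

Hence the integer $\det Z_1$ is nonzero with probability tending to one. Since $|\det Z|\le N^2$, we then have $|\xi_1\xi_2|\ge N^{-2}\ge(4/9)^B$. So, with probability tending to one,

$$|\hat p|\ \ge\ \tfrac14\big(\tfrac49\big)^B\big(\tfrac7{10}\big)^B-\big(\tfrac3{10}\big)^B=\tfrac14\big(\tfrac{14}{45}\big)^B-\big(\tfrac3{10}\big)^B.$$

As $\frac{14}{45}>\frac3{10}>\frac14$ and $B\to\infty$, the ratio $|\hat p|/p$ tends to infinity in probability. $\blacksquare$
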